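\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Blind Doses in Proximal Causal Inference:\\ Exact Minimax Rates for Modified Treatment Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal causal inference adjusts for an unmeasured confounder with $K$ levels by using two negative controls, each usually required to have at least $K$ levels. We show that with a continuous exposure this requirement is generically enough for identification, but not for root-$n$ estimation. As the dose and covariates vary, a negative control can lose rank at ``blind'' points that small perturbations of the law do not remove. Square-integrable bridge functions then typically fail to exist. For an open and dense set of laws of sufficiently large smoothness $s$, we determine the exact local minimax rate for the mean outcome under a modified treatment policy. It is always one of
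\[
n^{-1/2},\quad (\log n/n)^{1/2},\quad n^{-1/2}\log n,\quad n^{-(s+1)/(2s+3)},\quad n^{-(s+2)/(2s+6)}.
\]
With a scalar dose and $d-1$ continuous covariates, the rate is parametric at all of these laws if and only if the negative control treatment has at least $K+\min(2,d)$ levels and the negative control outcome has at least $K+\min(2,d-1)$. A single estimator attains all five rates. It also gives a confidence interval of rate-optimal length that is valid without any rank, completeness or bridge assumption.
\end{abstract}

\section{Introduction}

A modified treatment policy (MTP) changes the dose that each person would naturally receive, for example by raising a vaccine-induced antibody titer by a fixed amount. Olivas-Martinez, Gilbert and Rotnitzky (2025) showed that the mean outcome under an MTP can be recovered despite an unmeasured confounder $U$, given a negative control treatment $Z$ and a negative control outcome $W$. Their results assume that an outcome bridge function and a treatment bridge function exist and are square integrable. Assumptions of this kind underlie the theory of debiased proximal estimation (Bennett et al., 2022; Cui et al., 2024; Olivas-Martinez and Rotnitzky, 2025; Ham, Wu and Cui, 2026). They are essentially necessary for regular root-$n$ estimation (Severini and Tripathi, 2012; Zhang et al., 2023). The necessity results do not say when the assumptions fail, or what can be achieved when they do.

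The assumptions look safest when $U$, $Z$ and $W$ are categorical. The bridge equations are then linear systems, which can be solved when two matrices have full column rank. This gives the familiar rule that each negative control should have at least as many levels as the confounder (Miao, Geng and Tchetgen Tchetgen, 2018; Shi et al., 2020). For a single matrix, loss of rank is a coincidence. An MTP, however, requires a solution at every dose that it assigns. A determinant that is positive at one dose and negative at another vanishes in between, and it still does so after the law is perturbed.

We give a generic classification of the resulting estimation problem. Theorem~\ref{thm:ident} shows that the MTP mean remains identified, while the bridge assumptions fail on open sets of laws. Theorem~\ref{thm:rates}, our main result, gives the exact minimax rate near every generic law. Corollary~\ref{cor:design} replaces the familiar rule by a necessary and sufficient count of levels. Theorem~\ref{thm:est} provides an optimal estimator and confidence interval that need no knowledge of where, or whether, rank is lost.

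The closest earlier work that we know is that of Graham and Powell (2012). In just-identified random coefficient panel models, they found that a determinant with positive density at zero makes average effects irregularly identified. Related slow rates arise under weak overlap (Khan and Tamer, 2010; Mou et al., 2023), where Ma and Wang (2020) correct trimming bias by polynomial extrapolation. Our threshold of two surplus levels comes from the same integrability calculation as Kinal's (1980) condition for two-stage least squares to have a finite variance. In the present problem the degenerating matrices are latent and must be learned from their product. They can also degenerate together, and this interaction produces two of the five rates.

Smucler, Robins and Rotnitzky (2025) study the uniform validity of confidence sets when the proxies can be nearly independent, and Wang et al.\ (2026) study proxies that weaken with the sample size. In our setting the law is fixed, and the proxies may be strong over most of the dose range.

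Section~\ref{sec:ex} gives an example. Section~\ref{sec:id} sets out the model and the identification result. Section~\ref{sec:est} presents the rates and the estimator, and Section~\ref{sec:disc} discusses their implications and limits. All proofs are in the appendices.

\section{Motivating Example}\label{sec:ex}

In the vaccine study of Olivas-Martinez et al.\ (2025), $U$ is immune capacity, $A$ is the neutralizing titer, and $Z$ measures binding antibodies, which may themselves affect $A$. Consider a binary version of this structure. Let $P(U=1)=1/2$ and $P(Z=U\mid U)=2/3$, so that the odds ratio between $Z$ and $U$ is 4. Let
\[
A=2U+2Z+\xi,
\]
where $\xi$ is an independent standard logistic error with density $f$. Restrict the population to $A\in[-2,6]$, and let $W$ be any binary negative control outcome associated with $U$. Given $A=a$, the odds ratio between $Z$ and $U$ is
\begin{equation}\label{eq:or}
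4\,\frac{f(a)f(a-4)}{f(a-2)^2}=4\left\{\frac{\cosh(a-2)+1}{\cosh(a-2)+\cosh 2}\right\}^2 .
\end{equation}
It crosses one at $a^*\approx0.83$ and $a^*\approx3.17$. At these doses, the negative association created by conditioning on $A$ cancels the association that made $Z$ a proxy.

Suppose that the policy shifts doses by $\delta>0$ near $a^*-\delta$. Near $a^*$, the latent treatment bridge equation is $\E\{g(a,Z)\mid A=a,U=u\}=\alpha(a,u)$, where $\alpha(a,u)=p(a-\delta\mid u)/p(a\mid u)$. Hence
\[
g(a,1)-g(a,0)=\frac{\alpha(a,1)-\alpha(a,0)}{P(Z=1\mid A=a,U=1)-P(Z=1\mid A=a,U=0)} .
\]
The numerator is nonzero, because $p(a\mid1)/p(a\mid0)$ is strictly increasing. The denominator has a simple zero at $a^*$. Thus $g$ is not even integrable, although every density is smooth and bounded away from zero.

With normal errors, truncated or not, the odds ratio corresponding to \eqref{eq:or} is constant in $a$, so simulations based on them cannot display this behavior. Whenever that odds ratio varies with the dose, it crosses one for a whole interval of values of the marginal odds ratio.

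\section{Target of Inference and Identification}\label{sec:id}

We observe $n$ independent copies of $O=(X,Z,W,Y)$. Here $X=(A,L)\in\mc X=[0,1]^d$ consists of a scalar dose and $d-1\ge0$ covariates, and $Y$ is binary. The confounder has a known number $K\ge2$ of levels. The negative controls $Z$ and $W$ have $J_Z\ge K$ and $J_W\ge K$ levels. Given a policy $q:\mc X\to[0,1]$, the target is
\[
\psi=\E[Y\{q(A,L)\}].
\]

\subsection{Proximal Identifying Assumptions}

\begin{assumption}[Proximal model]\label{a:prox}
$Y(A)=Y$, $Y(a)\perp A\mid L,U$ for all $a$, $Z\perp(W,Y)\mid X,U$, and $W\perp A\mid L,U$.
\end{assumption}

As in Olivas-Martinez et al.\ (2025), $Z$ may affect $A$, and $W$ may be associated with $Y$ given $(X,U)$. A law $P$ of $(O,U)$ is described by a $J_Z\times K$ matrix $B(x)$, a $J_W\times K$ matrix $\Phi(l)$ and outcome probabilities $\pi$:
\[
B(x)_{zu}=p(x,z,u),\qquad \Phi(l)_{wu}=p(w\mid l,u),\qquad \pi(x,u,w)=P(Y=1\mid x,u,w).
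\]
We also regard $\Phi$ as a function of $x=(a,l)$. Let $\|\cdot\|_s$ be the H\"older norm of order $s$, based on derivatives of order less than $s$.

\begin{assumption}[Smoothness and positivity]\label{a:smooth}
For a known $s>1$, the norms $\|B\|_s$, $\|\Phi\|_s$ and $\|\pi\|_s$ are finite. The entries of $B$, $\Phi$, $\pi$ and $1-\pi$ are positive on $\mc X$.
\end{assumption}

Let $\mc P$ be the resulting model, and let $\mc P_R$ be the subset on which the three norms are at most $R$. Let $\mc P(P_0,\eta)$ be the set of laws in $\mc P$ with $\|B-B_0\|_s+\|\Phi-\Phi_0\|_s+\|\pi-\pi_0\|_s<\eta$.

Write $T(a,l)=(q(a,l),l)$. Let $\mc X_q$ be the closure of $\{T(x):T(x)\ne x\}$, the region into which the policy moves people.

\begin{assumption}[Policy]\label{a:policy}
The map $q$ is measurable and uniformly Lipschitz in $l$, and $|q(a,l)-q(a',l)|\ge c_q|a-a'|$ for some $c_q>0$. The set $\mc X_q$ is the closure of a nonempty open set $\mc O\subset(0,1)^d$ on which $T^{-1}$ is a $C^1$ diffeomorphism without fixed points.
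\end{assumption}

The tapered shift of Olivas-Martinez et al.\ (2025), with constant parameters, satisfies this condition. Assumptions~\ref{a:prox}--\ref{a:policy} are in force throughout.

Define the $K$-vectors $p(x)=B(x)^\top\one$ and $\mu(x)=\{\E(Y\mid X=x,U=u)\}_u$. Let $\rho(x)$ be the density of $(T(X),U)$, also written as a $K$-vector. It is bounded, because $|T^{-1}(E)|\le|E|/c_q$ for Borel sets $E$, where $|\cdot|$ denotes Lebesgue measure. By Assumption~\ref{a:prox},
\begin{equation}\label{eq:psi}
\psi=\int p(x)^\top\mu\{T(x)\}\,dx=\int\rho(x)^\top\mu(x)\,dx .
\end{equation}
The densities of $(X,Z,W)$, of $(X,Z,Y=1)$ and of $(X,W)$ are, respectively,
\[
M=B\Phi^\top,\qquad y=B\mu,\qquad m=M^\top\one=\Phi p .
\]
A latent treatment bridge solves $B^\top g=\rho$, and a latent outcome bridge solves $\Phi^\top h=\mu$. The observed versions solve $M^\top g=\Phi\rho$ and $Mh=y$. We require these equations only for almost every $x$.

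\subsection{Blind Points and Generic Laws}

We say that $Z$ is \emph{blind} at $x$ if $B(x)$ has rank less than $K$, and that $W$ is blind at $x$ if $\Phi(x)$ does. For $F\in\{B,\Phi\}$, let $\mc DF(x)$ be the linear map that sends a direction $\xi\in\mathbb R^d$ to
\[
\Pi\,\partial_\xi F(x)\big|_{\ker F(x)}\ \in\ \mathrm{Hom}\{\ker F(x),\ \mathrm{range}\,F(x)^\perp\},
\]
where $\Pi$ is the orthogonal projection onto $\mathrm{range}\,F(x)^\perp$.

\begin{definition}
A law is \emph{transversal} if, at every $x\in\mc X$, the map $\xi\mapsto\{\mc DB(x)\xi,\mc D\Phi(x)\xi\}$ is onto.
\end{definition}

The condition is empty where neither proxy is blind. For square matrices and $d=1$, it says that $\Phi$ is invertible and the zeros of $\det B(a)$ are simple, as in Section~\ref{sec:ex}.

The $J\times K$ matrices of rank $K-1$ form a manifold of codimension $J-K+1$. All codimensions above two will behave alike, so we define the \emph{order} of $Z$ at $x$ by
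\[
c_Z(x)=\begin{cases}\min(J_Z-K+1,\,3)&\text{if $Z$ is blind at $x$},\\ 3&\text{otherwise}.\end{cases}
\]
We define $c_W(x)$ in the same way.

\begin{theorem}\label{thm:ident}
\begin{enumerate}
\item[i)] The transversal laws are open and dense in $\mc P$ for the $C^1$ topology.
\item[ii)] At a transversal law, the blind points form a null set and $\psi$ is identified by
\[
\psi=\int m(x)^\top M\{T(x)\}^{+}\,y\{T(x)\}\,dx,
\]
where $M^+$ is the Moore--Penrose inverse. If $c_Z=c_W=3$ throughout $\mc X$, then both bridge functions exist and are square integrable.
\item[iii)] Let $P_0$ be transversal, with $c_Z(x)\le2$ at some $x\in\mc X_q$. Then every $\mc P(P_0,\eta)$ contains a nonempty open set of laws that have no square-integrable treatment bridge, latent or observed. The same holds for $c_W$ and the outcome bridge.
\end{enumerate}
\end{theorem}

The laws in part iii) satisfy neither Assumption~6 nor Assumption~7 of Olivas-Martinez et al.\ (2025).

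\section{Estimation}\label{sec:est}

Assign a rate to each point according to its two orders, taken without regard to which proxy has which.

\begin{center}
\begin{tabular}{lll}
\toprule
Orders & Blind proxies with at most $K+1$ levels & Rate\\
\midrule
$(3,3)$ & none & $n^{-1/2}$\\
$(2,3)$ & one, with $K+1$ levels & $(\log n/n)^{1/2}$\\
$(2,2)$ & both, each with $K+1$ levels & $n^{-1/2}\log n$\\
$(1,2)$, $(1,3)$ & exactly one of them has $K$ levels & $n^{-(s+1)/(2s+3)}$\\
$(1,1)$ & both, each with $K$ levels & $n^{-(s+2)/(2s+6)}$\\
\bottomrule
\end{tabular}
\end{center}

The rates become slower down the table. Let $r_n(P_0)$ be the slowest rate that occurs at a point of $\mc X_q$ under $P_0$. Put $\epsilon_n=(\log n/n)^{s/(2s+d)}$.

\begin{theorem}\label{thm:rates}
Let $P_0$ be any transversal law, and let $\eta>0$ be sufficiently small. If $n\epsilon_n^2r_n(P_0)\to0$, then
\[
\inf_{\tilde\psi}\ \sup_{P\in\mc P(P_0,\eta)}\E_P|\tilde\psi-\psi(P)|\ \asymp\ r_n(P_0),
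\]
where the infimum is over all estimators. The lower bound holds for every $s>1$. It also holds for the worst-case expected length of confidence intervals with a fixed level above $1/2$ on $\mc P(P_0,\eta)$.
\end{theorem}

For the first three rates, the condition $n\epsilon_n^2r_n\to0$ is $s>d/2$, the usual requirement for a first-order debiased estimator. For the fourth it holds if $s\ge d/2+1$, and for the fifth if $s\ge d/2+2$. Without covariates it holds for every $s>1$. In particular, the rate in Section~\ref{sec:ex} is exactly $n^{-(s+1)/(2s+3)}$.

\begin{corollary}\label{cor:design}
Let $s>\max(1,d/2)$. The local minimax rate is $n^{-1/2}$ at every transversal law if and only if
\[
J_Z\ge K+\min(2,d)\qquad\text{and}\qquad J_W\ge K+\min(2,d-1).
\]
If $J_Z=J_W=K$ and $d\ge2$, then $r_n(P_0)=n^{-(s+2)/(2s+6)}$ on a nonempty open set of laws. If $d\ge4$, each of the five rates occurs on a nonempty open set for suitable $J_Z$ and $J_W$.
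\end{corollary}

\subsection{Estimation across the Blind Points}

Near a point where both proxies are blind, neither bridge function is bounded. We therefore extrapolate a different object. For $x'=(a',l')$, let
\[
\Gamma(a,x')=p(a,l')^\top\mu(x').
\]
This function is smooth everywhere, and $\psi=\int\Gamma\{a,T(a,l)\}\,da\,dl$. We estimate it by debiasing where that is stable, and extend it by local polynomials. The estimator has four steps, and the first three use one half of the sample.

\emph{Step 1: densities.} Project the empirical versions of $M$ and $y$ onto piecewise polynomials of degree less than $s$, on a regular grid with mesh of order $(\log n/n)^{1/(2s+d)}$. Replace the first estimate by a best approximation of rank at most $K$ at each $x$. Call the results $\hat M$ and $\hat y$, and put $\hat m=\hat M^\top\one$.

\emph{Step 2: local bridges.} Define
\[
\hat h(x')=\hat M(x')^+\hat y(x'),\qquad \hat g(a,x')=\{\hat M(x')^\top\}^+\hat m(a,l').
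\]
Let $\sigma(\cdot)$ denote the $K$th singular value. Measure the instability at $x'$ by
\[
\hat\kappa(x')=\max\Big[\sigma\{\hat M(x')\}^{-1},\ \{1+\|\hat h(x')\|\}\{1+\sup_a\|\hat g(a,x')\|\}\Big],
\]
except that $\hat\kappa(x')=\infty$ if $\sigma\{\hat M(x')\}<\epsilon_n\log n$.

\emph{Step 3: partition.} For a dyadic cube $Q$ of side $b_Q$, let $\kappa_Q$ be the smallest median of $\hat\kappa$ on $Q$. Among the partitions of $\mc X$ into dyadic cubes of side at least $1/n$, choose one that attains
\[
\hat E=\min\Big\{\sum_Q|Q|\,b_Q^s+\Big(n^{-1}\sum_Q|Q|\,\kappa_Q^2\Big)^{1/2}\Big\}.
\]
Here and below, sums run over the cubes that meet $\mc X_q$. If $\hat E=\infty$, set $\hat\psi=1/2$.

Otherwise, in each such cube let $D_Q=\{x\in Q:\hat\kappa(x)\le\kappa_Q\}$. For $x\in Q$, let $k(x,\cdot)$ be the function that vanishes off $D_Q$, is a polynomial of degree less than $s$ on $D_Q$, and satisfies $\int k(x,x')f(x')\,dx'=f(x)$ for all such polynomials $f$. Put
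\[
\omega(a,x')=\int I\{q(a,l)\ne a\}\,k\{T(a,l),x'\}\,dl .
\]

\emph{Step 4: debiasing.} Let $\hat\psi$ be the average, over the second half of the sample, of
\begin{align*}
\phi(O)={}&Y\,I\{q(X)=A\}+\int\omega\{A,(a',L)\}\,\hat h(a',L)_W\,da'\\
&+\{Y-\hat h(X)_W\}\int\omega(a,X)\,\hat g(a,X)_Z\,da,
\end{align*}
with the average truncated to $[0,1]$.

\begin{theorem}\label{thm:est}
Let $s>\max(1,d/2)$.
\begin{enumerate}
\item[i)] There are constants $C$ and $n_0$, depending only on $(R,s,d,K,J_Z,J_W,q)$, such that the following holds for all $P\in\mc P_R$ and $n\ge n_0$. On an event $\mc E_n$ that has probability at least $1-1/n$ and is determined by the first half of the sample,
\[
\big[\E\{(\hat\psi-\psi)^2\mid\text{first half}\}\big]^{1/2}\le C(\hat E+n\epsilon_n^2\hat E^2).
\]
Consequently, the interval $\hat\psi\pm C\alpha^{-1/2}(\hat E+n\epsilon_n^2\hat E^2)$, intersected with $[0,1]$, covers $\psi$ with probability at least $1-\alpha-1/n$.
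\item[ii)] If $P_0$ is transversal and $\eta$ is sufficiently small, then $\hat E=O\{r_n(P_0)\}$ on $\mc E_n$, uniformly over $\mc P(P_0,\eta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part i) assumes nothing about rank, and it includes laws at which $\psi$ is not identified. By part ii), the same interval has the optimal order of length under the conditions of Theorem~\ref{thm:rates}.
\end{remark}

\begin{remark}
Balancing worst-case bias against variance follows Donoho (1994). Since $(V/n)^{1/2}=\min_{\lambda>0}\{\lambda V+1/(4n\lambda)\}$, Step 3 reduces to criteria that are additive over cubes. These can be minimized by pruning a dyadic tree, as in Donoho (1997).
\end{remark}

\section{Discussion}\label{sec:disc}

With a continuous exposure, identification and root-$n$ estimation call for different numbers of proxy levels. Coarsening a negative control to match the presumed number of latent classes can cost a power of the sample size. Keeping two extra levels generically avoids that cost, however many covariates there are. When the proxies cannot be enriched, the policy can be changed, because only blind points in $\mc X_q$ affect the rate. A policy that moves nobody into a neighborhood of these points can be evaluated at the parametric rate.

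Our results have several limits. They concern a finite confounder and categorical proxies, and the lower bounds do not apply to an analysis that uses a continuous proxy in full. The estimator uses $K$ and $s$. The interval also uses $R$, and its constant is conservative. We have not determined the rate when $n\epsilon_n^2r_n$ does not vanish.

Finally, the lower bounds use the freedom of $W$ and $Y$ to be dependent given $(X,U)$. Such dependence is plausible for two respiratory outcomes that share contact behavior as a cause. If it can be excluded, the full latent law may be identified (Kuroki and Pearl, 2014; Guo et al., 2026), and faster rates may be possible.

\appendix
\section*{Appendices}

We write $\sigma_Z=\sigma(B)$ and $\sigma_W=\sigma(\Phi)$. Both are Lipschitz in $x$, uniformly over $\mc P_R$. The symbol $\lesssim$ hides constants that do not depend on $n$ or on the law within the class considered, and $n$ is taken to be large. The lemmas are in Appendix~\ref{app:lemmas}.

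\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:ident}}

\emph{Part i).} The matrices of a given rank form a manifold whose tangent space at $F$ is $\{H:H\ker F\subset\mathrm{range}\,F\}$. A law is therefore transversal exactly when $x\mapsto(B,\Phi)$ is transversal to every product of two such manifolds. This property is unchanged if $B$ or $\Phi$ is multiplied on the right by an invertible $C^1$ matrix function. In particular, renormalizing $B$ or the columns of $\Phi$ does not affect it.

Openness is part of Lemma~\ref{lem:chart}. For density, approximate $B(x)$ and $\Phi(l)$ in $C^1$ by polynomials, and add constant matrices $E_1$ and $E_2$. The resulting map of $(x,E_1,E_2)$ is a submersion. The parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2) states that if a smooth family is transversal to a submanifold, then so is almost every member of the family. Choose $(E_1,E_2)$ small and outside the finitely many exceptional null sets, and renormalize.

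\emph{Part ii).} By Lemma~\ref{lem:chart}, the blind points form a null set. Off this set, $M^+=(\Phi^\top)^+B^+$, and so
\begin{equation}\label{eq:Gamma}
m(a,l')^\top M(x')^+y(x')=\Gamma(a,x').
\end{equation}
The preimage of a null set under $T$ is null, so \eqref{eq:psi} gives the identifying formula.

The functions $g=(B^\top)^+\rho$ and $h=(\Phi^\top)^+\mu$ are bridges, with $\|g\|\lesssim\sigma_Z^{-1}$ and $\|h\|\lesssim\sigma_W^{-1}$. If all orders equal 3, Lemma~\ref{lem:chart} gives $|\{\sigma_Z\le t\}|+|\{\sigma_W\le t\}|\lesssim t^3$. Both functions are then square integrable.

\emph{Part iii).} At a transversal law both matrices have full column rank almost everywhere, so the latent and observed equations are equivalent.

Take $P_1$ and $x_1$ from Lemma~\ref{lem:active} with $\mc I=\{Z\}$, and apply Lemma~\ref{lem:chart} at $(P_1,x_1)$. For all laws near $P_1$, the map $S_Z$ is a submersion into $\mathbb R^{J_Z-K+1}$ with a zero near $x_1$. Moreover, $|\rho^\top v|\gtrsim1$ in a neighborhood of this zero. If $B^\top g=\rho$, then on this neighborhood
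\[
1\lesssim|g^\top Bv|\le\|g\|\,\|S_Z\| .
\]
The function $\|t\|^{-2}$ is not integrable near the origin of $\mathbb R$ or $\mathbb R^2$, so $g$ is not square integrable. For the outcome bridge, take $\mc I=\{W\}$ and use $\mu^\top\nu=h^\top\Phi\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Let $\mc E_n$ be the event of Lemma~\ref{lem:pert}.

\emph{Part i).} Condition on the first half of the sample, and assume $\mc E_n$ and $\hat E<\infty$. Since $|D_Q|\ge|Q|/2$, Lemma~\ref{lem:poly} gives $|k(x,x')|\lesssim|Q|^{-1}$ for $x\in Q$. Together with $|T^{-1}(Q)|\lesssim|Q|$, this gives
\begin{equation}\label{eq:omega}
\int|\omega(a,x')|\,da\lesssim\sum_QI(x'\in D_Q).
\end{equation}

We first bound the bias. The function $\Gamma(a,\cdot)$ has bounded H\"older norm, uniformly in $a$. Polynomial reproduction gives $|\int k(x,x')\Gamma(a,x')\,dx'-\Gamma(a,x)|\lesssim b_Q^s$ for $x\in Q$. Therefore
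\[
\Big|\E[Y I\{q(X)=A\}]+\iint\omega\,\Gamma\,da\,dx'-\psi\Big|\lesssim\sum_Q|Q|b_Q^s\le\hat E .
\]
The last two terms of $\phi$ have total mean
\[
\iint\omega(a,x')\Big[m(a,l')^\top\hat h(x')+\hat g(a,x')^\top\{y(x')-M(x')\hat h(x')\}\Big]da\,dx' .
\]
By Lemma~\ref{lem:pert}(a) and \eqref{eq:omega}, this differs from $\iint\omega\Gamma$ by at most a constant times $\epsilon_n^2\sum_Q|Q|\kappa_Q^2\le n\epsilon_n^2\hat E^2$.

We next bound the variance. Put $V=\sum_Q|Q|\kappa_Q^2$, and note that $V\ge|\mc X_q|>0$. The first term of $\phi$ is bounded. By \eqref{eq:omega}, the third is at most a constant times $\sum_Q\kappa_QI(X\in Q)$ in absolute value.

For the second term, fix $(a,l')$ and consider the contribution of one cube $Q$ to the integral over $a'$. On $Q$ we have $|\omega|\lesssim b_Q^{d-1}/|Q|$, so this contribution is $O(\kappa_Q)$. It vanishes unless $l'$ lies in the projection of $Q$ and $T(a,l)\in Q$ for some $l$. Because $q$ is Lipschitz in $l$, this forces $T(a,l')\in Q^*$, a concentric dilation of $Q$ by a fixed factor. The second term is thus bounded by a constant times $\sum_Q\kappa_QI\{T(X)\in Q^*\}$.

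Let $f^*$ be the Hardy--Littlewood maximal function of $f\ge0$. The maximal inequality $\|f^*\|_{L^2}\lesssim\|f\|_{L^2}$ gives
\[
\int f\sum_Q\kappa_QI_{Q^*}\lesssim\sum_Q\kappa_Q\int_Qf^*\lesssim V^{1/2}\|f\|_{L^2}.
\]
By duality, $\|\sum_Q\kappa_QI_{Q^*}\|_{L^2}^2\lesssim V$. Both $X$ and $T(X)$ have bounded densities, so $\E\phi^2\lesssim V\le n\hat E^2$. Truncation cannot increase the error. This proves the risk bound, and Chebyshev's inequality gives the coverage.

\emph{Part ii).} We exhibit one good partition. Write $r_n=r_n(P_0)$, $\lambda=1/(nr_n)$ and $\beta=\lambda^{1/(s+4)}$. Define $b(x)>0$ by
\begin{equation}\label{eq:b}
b^s(\sigma_Z+b)^2(\sigma_W+b)^2=\lambda .
\end{equation}
Then $\lambda^{1/s}\lesssim b\le\beta$. The partial derivatives of $b$ with respect to $\sigma_Z$ and $\sigma_W$ lie in $[-1,0]$, so $b$ is Lipschitz in $x$, uniformly in $n$.

Take the maximal dyadic cubes with $b_Q\le\inf_Qb$. Maximality and the Lipschitz bound give $b_Q\asymp b(x)$ for $x\in Q$. In particular $b_Q\ge1/n$. Cover $\mc X_q$ by finitely many neighborhoods from Lemma~\ref{lem:chart}, each attached to a point of $\mc X_q$. Because $\beta\to0$, every cube that meets $\mc X_q$ lies in one of them.

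Apply \eqref{eq:vol} to each proxy in turn, with a small constant $t$. It follows that $\min(\sigma_Z,\sigma_W)\ge tb_Q$ on at least half of $Q$. At those points,
\[
\sigma_Z\sigma_W\gtrsim(\lambda/b_Q^s)^{1/2}\ge\beta^2\ge n^{-1/(s+3)}\ge n^{-1/4}.
\]
Since $s>d/2$, we have $\epsilon_n\log n=o(n^{-1/4})$. Lemma~\ref{lem:pert}(b) therefore gives $\kappa_Q^2\lesssim b_Q^s/\lambda$. Writing $\mc J=\sum_Q\int_Qb^s$, we obtain
\[
\hat E\lesssim\mc J+(r_n\mc J)^{1/2}.
\]
It remains to prove that $\mc J\lesssim r_n$.

Fix one neighborhood $N$, attached to a point with orders $(c,c')$. By \eqref{eq:vol},
\[
|\{x\in N:\sigma_Z\le t,\ \sigma_W\le t'\}|\lesssim t^c(t')^{c'} .
\]
The region where $\max(\sigma_Z,\sigma_W)\le\beta$ contributes $O(\beta^{s+c+c'})$ to $\int_Nb^s$.

Next consider the region $t<\sigma_W\le2t$, where $t=2^j\beta\lesssim1$ and $j\ge0$. Put $\lambda_t=\lambda/t^2$. By \eqref{eq:b}, $b^s\le\min\{\lambda_t/\sigma_Z^2,\ \lambda_t^{s/(s+2)}\}$ there. Summing over dyadic values of $\sigma_Z$ bounds the contribution of this region by a constant times $t^{c'}H_c(\lambda_t)$, where
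\[
H_1(\lambda)=\lambda^{(s+1)/(s+2)},\qquad H_2(\lambda)=\lambda\log(e/\lambda),\qquad H_3(\lambda)=\lambda .
\]
We now sum over $t$.
\begin{itemize}
\item If $c=c'=1$, the sum is dominated by $t=\beta$ and is $O(\beta^{s+2})$.
\item If $c=1$ and $c'\ge2$, it is dominated by $t\asymp1$ and is $O\{H_1(\lambda)\}$.
\item If $c\ge2$, it is at most a constant times $H_c(\lambda)\sum_tt^{c'-2}$. The last sum has order $\beta^{-1}$, $\log(1/\lambda)$ or $1$ for $c'=1$, $2$ or $3$. Note that $H_c(\lambda)/\beta\lesssim H_1(\lambda)$.
\end{itemize}
The region $\sigma_Z>\beta$ is handled symmetrically. For the five rows of the table, in order, $\int_Nb^s$ is thus bounded by a constant times
\[
\lambda,\qquad\lambda\log(1/\lambda),\qquad\lambda\log^2(1/\lambda),\qquad\lambda^{(s+1)/(s+2)},\qquad\lambda^{(s+2)/(s+4)} .
\]
If $r$ is the rate in a row, the corresponding bound at $\lambda=1/(nr)$ is $O(r)$. The integral increases with $\lambda$, and $r\le r_n$. Hence $\mc J\lesssim r_n$. \qed

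\subsection{Proof of Theorem~\ref{thm:rates}}

The condition $n\epsilon_n^2r_n\to0$ implies $s>d/2$. By Theorem~\ref{thm:est}, the risk of $\hat\psi$ is $O(r_n+n\epsilon_n^2r_n^2+1/n)=O(r_n)$.

For the lower bounds we use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose that two laws in $\mc P(P_0,\eta)$ have observed densities at squared $L^2$ distance $O(\gamma^2/n)$, where $\gamma$ is a small constant. The densities are bounded below, so the total variation distance between the two sampling distributions is $O(\gamma)$. Both the minimax risk and the expected interval length are then at least a constant times the difference between the two values of $\psi$.

The pair $\pi_0$ and $\pi_0+\gamma n^{-1/2}$ gives the bound $n^{-1/2}$. For the other rates, choose $x^*\in\mc X_q$ at which the slowest rate occurs. Let $c\le2$ be the smaller order at $x^*$, and let $\mc I\subset\{Z,W\}$ be the set of proxies that have order $c$ there. Take $P_1\in\mc P(P_0,\eta/2)$, $x_1$ and $e$ from Lemma~\ref{lem:active}. All quantities below refer to $P_1$, and $S_Z,S_W,v,\nu$ come from Lemma~\ref{lem:chart} at $x_1$.

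\emph{The perturbing function.} Let $\chi\ge0$ be a fixed smooth bump that equals one near $x_1$ and has small support. Put
\[
f(x)=\gamma(nV)^{-1/2}\,\chi(x)\prod_{i\in\mc I}\frac1{\|S_i(x)\|^2+b^2},
\]
where
\[
(b,V)=\begin{cases}\big(n^{-1/(2s+3|\mc I|)},\ b^{-|\mc I|}\big)&\text{if }c=1,\\
\big(n^{-1/(2s+8)},\ (\log n)^{|\mc I|}\big)&\text{if }c=2.\end{cases}
\]
In all four cases, $(V/n)^{1/2}=r_n$. The maps $S_i$, $i\in\mc I$, take values in $\mathbb R^c$, vanish at $x_1$, and form part of a local coordinate system. They have finite H\"older norm of order $s>1$. The chain rule and a change of variables give
\begin{equation}\label{eq:f}
\|f\|_s\lesssim\frac{\gamma\, b^{-s-2|\mc I|}}{(nV)^{1/2}}\lesssim\gamma,\qquad
\int f\asymp\gamma r_n,\qquad
\int f^2\prod_{i\in\mc I}\|S_i\|^2\lesssim\frac{\gamma^2}n .
\end{equation}

Let $D(x)$ be the $2J_W\times K$ matrix with entries $P(W=w,Y=j\mid X=x,U=u)$, for $j=0,1$. The observed density is $BD^\top$. Every positive matrix $D'$ whose sum over $j$ equals $\Phi$ defines valid outcome probabilities $\pi'$. By \eqref{eq:f}, the alternatives below belong to $\mc P(P_0,\eta)$ when $\gamma$ is small.

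\emph{Case 1: $\mc I=\{Z\}$.} Keep $B$ and $\Phi$. Set $D'=D+f\iota v^\top$, where $\iota_{(w,j)}=(2j-1)/J_W$. The observed density changes by $f(Bv)\iota^\top$, whose norm is $O(f\|S_Z\|)$. Also $\mu'=\mu+fv$, so $\psi'-\psi=\int f\rho^\top v$. The function $\rho^\top v$ is continuous and nonzero at $x_1$. By \eqref{eq:f}, $|\psi'-\psi|\gtrsim\gamma r_n$, and the squared distance is $O(\gamma^2/n)$.

\emph{Case 2: $W\in\mc I$.} If $Z\in\mc I$, replace $e$ by the function $v(x)$, which is proportional to $e$ at $x_1$. Otherwise keep $e$ constant. We make a dose-dependent change of latent coordinates, and then restore the law of $W$. With $G=I_K+f\nu e^\top$ and $\zeta_{(w,j)}=(\Phi\nu)_w/2$, set
\[
B'=BG^{-\top}=B-\frac{f\,(Be)\nu^\top}{1+f\nu^\top e},\qquad D'=DG-f\zeta e^\top .
\]
The sum of $D'$ over $j$ is $\Phi G-f\Phi\nu e^\top=\Phi$. Since $\nu^\top\one=0$, we have $B'\one=B\one$. Thus $(B',D')$ is a law in the model. Its observed density satisfies
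\[
B'D'^\top-BD^\top=-\frac{f\,(Be)\zeta^\top}{1+f\nu^\top e}.
\]
This has norm $O(f\prod_{i\in\mc I}\|S_i\|)$, so the squared distance is $O(\gamma^2/n)$.

Using $\one^\top\Phi\nu=\one^\top\nu=0$, we find
\[
\mu'=\mu+f(\nu^\top\mu)e,\qquad p'=p-\frac{f(p^\top e)\nu}{1+f\nu^\top e}.
\]
Substitution into \eqref{eq:psi} gives
\[
\psi'-\psi=\int f\,\big\{(\rho^\top e)(\nu^\top\mu)-(p^\top e)\,\nu^\top(\mu\circ T)\big\}\,dx+O\Big(\|f\|_\infty\int f\Big).
\]
The first product in braces is continuous and nonzero at $x_1$. The second tends to zero as $x\to x_1$, because $p^\top e=0$ there. If the support of $\chi$ and then $\gamma$ are chosen small, \eqref{eq:f} gives $|\psi'-\psi|\gtrsim\gamma r_n$. \qed

\subsection{Proof of Corollary~\ref{cor:design}}

If $Z$ is blind at some point of a transversal law, then $\mc DB$ maps $\mathbb R^d$ onto a space of dimension at least $J_Z-K+1$. Hence $J_Z-K+1\le d$. Likewise, blindness of $W$ requires $J_W-K+1\le d-1$, because $\Phi$ does not depend on the dose. Under the stated inequalities all orders therefore equal 3, and Theorem~\ref{thm:rates} gives the parametric rate.

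Conversely, let $\mc I$ be a set of proxies with $\sum_{i\in\mc I}(J_i-K+1)\le d$, and with $J_W-K+1\le d-1$ if $W\in\mc I$. Fix $x_1\in\mc O$. For each $i\in\mc I$, choose a positive matrix of rank $K-1$ as the value at $x_1$. Let it vary affinely in $J_i-K+1$ coordinates of $x$, along a basis of directions normal to its rank manifold. Use disjoint sets of coordinates for the two proxies, and only covariate coordinates for $W$. Extend to positive smooth matrices on $\mc X$, and normalize.

The Schur complements in Lemma~\ref{lem:chart} then form a submersion that vanishes at $x_1$. Its zero persists in $\mc O$ under small $C^1$ perturbations. By Theorem~\ref{thm:ident}(i), there is a nonempty open set of transversal laws at which the proxies in $\mc I$ are blind at a common point of $\mc O$.

If one of the two inequalities fails, take $\mc I$ to consist of that proxy. For the last two claims, take $\mc I$ to consist of the proxies with at most $K+1$ levels. \qed

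\section{Supporting Lemmas}\label{app:lemmas}

The first lemma describes the geometry of the blind points.

\begin{lemma}\label{lem:chart}
Let $P_0$ be transversal, and let $x_0\in\mc X$ have orders $(c,c')$ under $P_0$. There is a cube $N\subset\mc X$, a relative neighborhood of $x_0$, such that the following hold for all laws sufficiently close to $P_0$ in $C^1$.
\begin{enumerate}
\item[(a)] The transversality condition holds on $N$. For every cube $Q\subset N$ and all $t,t'\in(0,\infty]$,
\begin{equation}\label{eq:vol}
|\{x\in Q:\sigma_Z\le tb_Q,\ \sigma_W\le t'b_Q\}|\lesssim|Q|\,(t\wedge1)^c(t'\wedge1)^{c'}.
\end{equation}
\item[(b)] Suppose that $x_0$ is interior, and let $\mc I$ be a set of proxies whose matrices have rank $K-1$ at $x_0$ under $P_0$. Then there are maps $S_i:N\to\mathbb R^{J_i-K+1}$, $i\in\mc I$, that jointly form a submersion with a zero near $x_0$. Under $P_0$ they vanish at $x_0$. If $Z\in\mc I$, there is a vector field $v(x)$ with $\|Bv\|=\|S_Z\|$. If $W\in\mc I$, there is a vector field $\nu(l)$ with $\|\Phi\nu\|\lesssim\|S_W\|$ and $\one^\top\nu=0$. These fields do not vanish. All the maps have finite H\"older norm of order $s$ and depend continuously on the law.
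\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be one of the two matrices, of size $J\times K$, with nullity $k\ge1$ at $x_0$ under $P_0$. After fixed orthogonal changes of basis, $F_0(x_0)$ has an invertible upper left block of size $K-k$ and is zero elsewhere. For nearby points and laws, define the Schur complement
\[
S=F_{22}-F_{21}F_{11}^{-1}F_{12}\in\mathbb R^{(J-K+k)\times k}.
\]
Block elimination shows that $\mathrm{rank}\,F=K-k+\mathrm{rank}\,S$, and that $\sigma(F)$ is comparable to the smallest singular value of $S$.

Stack these complements over the proxies that are blind at $x_0$, and call the result $\mathbf S$. Under $P_0$, its derivative $\Lambda$ at $x_0$ is the map in the definition of transversality, so it is onto. Put $\Xi(x)=\{\mathbf S(x),\Pi_{\ker\Lambda}x\}$. If $N$ is small and the law is close to $P_0$, the derivative of $\Xi$ is uniformly close to a fixed invertible linear map.

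Thus $\Xi$ is uniformly bi-Lipschitz on $N$, and $\mathbf S$ is a submersion there. The rank manifolds are locally preimages of submanifolds under the Schur complement, so transversality holds on $N$.

The set $\Xi(Q)$ lies in a box of side $O(b_Q)$. If a matrix $S$ has smallest singular value $O(tb_Q)$, then one of its columns lies within $O(tb_Q)$ of the span of the others. That span has codimension at least $J-K+1$. By Fubini's theorem, such matrices fill a fraction $O\{(t\wedge1)^{J-K+1}\}$ of their box. The fractions for the two proxies multiply, and $\Xi^{-1}$ is Lipschitz.

For a proxy that is not blind at $x_0$, the singular value is bounded below on $N$. The set in \eqref{eq:vol} is then empty unless the corresponding $t$ is bounded below. This proves (a).

For (b), take $S_i$ to be the Schur complements above. By the inverse function theorem, $\Xi(N)$ contains a ball of fixed radius about $\Xi(x_0)$. Since $\mathbf S(x_0)$ is close to zero, $\mathbf S$ has a zero near $x_0$.

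In the rotated bases, $F$ maps the vector $(-F_{11}^{-1}F_{12},1)$ to $(0,S)$. This defines $v$ for $B$, and a field $\tilde\nu$ for $\Phi$. Put $\nu=\tilde\nu-(\one^\top\tilde\nu)\one/K$. It has the stated properties, because $|\one^\top\tilde\nu|=|\one^\top\Phi\tilde\nu|\lesssim\|S_W\|$.
\end{proof}

The next lemma shows that, after an arbitrarily small change of the law, the directions missed by the proxies matter for $\psi$.

\begin{lemma}\label{lem:active}
Let $P_0$ be transversal, and let $\mc I$ be a nonempty set of proxies that are blind at $x^*\in\mc X_q$. For every $\eta>0$, there are a transversal $P_1\in\mc P(P_0,\eta)$, a point $x_1\in\mc O$ and a vector $e$ such that, under $P_1$:
\begin{enumerate}
\item[(a)] the matrices of the proxies in $\mc I$ have rank $K-1$ at $x_1$;
\item[(b)] $p(x_1)^\top e=0$ and $\rho(x_1)^\top e\ne0$, and $B(x_1)e=0$ if $Z\in\mc I$;
\item[(c)] if $W\in\mc I$, then $\mu(x_1)$ is not orthogonal to $\ker\Phi(x_1)$.
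\end{enumerate}
\end{lemma}

\begin{proof}
Choose $x_1\in\mc O$ close to $x^*$. Matrices of rank $K-1$ are dense among the rank-deficient matrices. We can therefore arrange (a) by adding small constant matrices and renormalizing.

If $Z\in\mc I$, let $e$ span $\ker B(x_1)$, so that $p(x_1)^\top e=\one^\top B(x_1)e=0$. Otherwise let $e$ be any nonzero vector orthogonal to $p(x_1)$.

On $\mc O$, the density $\rho(x)=p(T^{-1}x)\,|\det \nabla T^{-1}(x)|$ is continuous, and $T^{-1}x_1\ne x_1$. Choose $u$ with $e_u\ne0$. If necessary, add to column $u$ of $B$ a small smooth bump that is positive at $T^{-1}x_1$ and vanishes near $x_1$, and renormalize. This gives (b). Adding a small constant to $\pi(\cdot,u',\cdot)$, for a suitable $u'$, gives (c).

All these changes are arbitrarily small in $\|\cdot\|_s$, and transversality is an open condition by Lemma~\ref{lem:chart}.
\end{proof}

The last two lemmas are used in the proof of Theorem~\ref{thm:est}.

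\begin{lemma}\label{lem:pert}
Uniformly over $\mc P_R$, there is an event $\mc E_n$ of probability at least $1-1/n$ on which $\sup_x(\|\hat M-M\|+\|\hat y-y\|)\lesssim\epsilon_n$. On this event, the following hold for all $a$ and $x'=(a',l')$.
\begin{enumerate}
\item[(a)] If $\hat\kappa(x')<\infty$, then
\[
\big|m(a,l')^\top\hat h+\hat g^\top(y-M\hat h)-\Gamma(a,x')\big|\lesssim\epsilon_n^2\hat\kappa(x')^2 .
\]
\item[(b)] If $\sigma_Z\sigma_W\ge2\epsilon_n\log n$ at $x'$, then $\hat\kappa(x')\lesssim1/(\sigma_Z\sigma_W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the mesh in Step 1. The bias of the projection is $O(\tau^s)$. Each rescaled polynomial coefficient is an average of variables whose size and variance are $O(\tau^{-d})$. Bernstein's inequality and a union bound give a uniform stochastic error of order $\{\log n/(n\tau^d)\}^{1/2}$, with the stated probability. Both errors are $O(\epsilon_n)$. Since $M$ has rank at most $K$, the rank truncation at most doubles the error.

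(a) We have $\sigma(M)\ge\sigma(\hat M)/2>0$. Thus $B$ and $\Phi$ have full column rank, $y\in\mathrm{range}\,M$, and $m=m(a,l')\in\mathrm{range}\,M^\top$. By \eqref{eq:Gamma}, we obtain the usual product form of the doubly robust remainder:
\begin{equation}\label{eq:dr}
m^\top\hat h+\hat g^\top(y-M\hat h)-\Gamma=-(M^\top\hat g-m)^\top M^+(M\hat h-y).
\end{equation}
Let $\hat\Pi$ project onto $\mathrm{range}\,\hat M$, and put $\Delta=M\hat h-y$. Since $\hat\Pi(\hat M\hat h-\hat y)=0$, we have $\|\hat\Pi\Delta\|\lesssim\epsilon_n(1+\|\hat h\|)$. Since $\Delta=MM^+\Delta$,
\[
\|(I-\hat\Pi)\Delta\|=\|(I-\hat\Pi)(M-\hat M)M^+\Delta\|\lesssim\|\Delta\|/\log n .
\]
Hence $\|\Delta\|\lesssim\epsilon_n(1+\|\hat h\|)$. In the same way, $\|M^\top\hat g-m\|\lesssim\epsilon_n(1+\|\hat g\|)$. Substituting these bounds into \eqref{eq:dr} proves (a).

(b) We have $\sigma(M)\ge\sigma_Z\sigma_W$, so $\sigma(\hat M)\ge\sigma_Z\sigma_W/2\ge\epsilon_n\log n$. The vector $h=(\Phi^\top)^+\mu$ solves $Mh=y$ and has norm $O(1/\sigma_W)$. From
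\[
\hat h=\hat M^+\hat Mh+\hat M^+\{(M-\hat M)h+\hat y-y\},
\]
we get $1+\|\hat h\|\lesssim1/\sigma_W$. The same argument with $(B^\top)^+p(a,l')$ gives $1+\|\hat g\|\lesssim1/\sigma_Z$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $D$ be a measurable subset of a cube $Q$, with $|D|\ge|Q|/2$. Then $\int_Df^2\gtrsim|Q|\sup_Qf^2$ for all polynomials $f$ of degree less than $s$. Consequently, the kernel $k$ of Step 3 exists and satisfies $|k(x,x')|\lesssim|Q|^{-1}$ for $x\in Q$.
\end{lemma}

\begin{proof}
Rescale $Q$ to the unit cube. If the inequality failed, there would be polynomials $f_j$ of supremum norm one and sets $D_j$ of measure at least $1/2$ with $\int_{D_j}f_j^2\to0$. A subsequence would converge uniformly to a nonzero polynomial whose zero set has positive measure, which is impossible.

The function $k(x,\cdot)$ represents evaluation at $x$ on the polynomials in $L^2(D_Q)$. By the inequality, its $L^2(D_Q)$ norm is $O(|Q|^{-1/2})$. A second application of the inequality bounds its supremum.
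\end{proof}

\begin{thebibliography}{99}

\bibitem{} Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

\bibitem{} Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association}, 119:1348--1359.

\bibitem{} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270.

\bibitem{} Donoho, D. L. (1997). CART and best-ortho-basis: a connection. \emph{Annals of Statistics}, 25:1870--1911.

\bibitem{} Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica}, 80:2105--2152.

\bibitem{} Guillemin, V. and Pollack, A. (1974). \emph{Differential Topology}. Prentice-Hall.

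\bibitem{} Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

\bibitem{} Ham, D., Wu, S., and Cui, Y. (2026). Debiased inference for proximal dose-response function. arXiv:2608.00404.

\bibitem{} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78:2021--2042.

\bibitem{} Kinal, T. W. (1980). The existence of moments of $k$-class estimators. \emph{Econometrica}, 48:241--249.

\bibitem{} Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101:423--437.

\bibitem{} Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association}, 115:1851--1860.

\bibitem{} Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.

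\bibitem{} Mou, W., Ding, P., Wainwright, M. J., and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

\bibitem{} Olivas-Martinez, A., Gilbert, P. B., and Rotnitzky, A. (2025). Proximal causal inference for modified treatment policies. arXiv:2512.12038.

\bibitem{} Olivas-Martinez, A. and Rotnitzky, A. (2025). Source-condition analysis of kernel adversarial estimators. arXiv:2508.17181.

\bibitem{} Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics}, 170:491--498.

\bibitem{} Shi, X., Miao, W., Nelson, J. C., and Tchetgen Tchetgen, E. J. (2020). Multiply robust causal inference with double-negative control adjustment for categorical unmeasured confounding. \emph{Journal of the Royal Statistical Society, Series B}, 82:521--540.

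\bibitem{} Smucler, E., Robins, J. M., and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.

\bibitem{} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{} Wang, P., Huang, Q., Huang, J., and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.

\bibitem{} Zhang, J., Li, W., Miao, W., and Tchetgen Tchetgen, E. (2023). Proximal causal inference without uniqueness assumptions. \emph{Statistics and Probability Letters}, 198:109836.

\end{thebibliography}

\end{document}
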